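# Compute-and-Forward without "Don't Care" Entries: Unequal Powers, Exact Linear Combinations, and a Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the expanded compute-and-forward framework of Nazer, Cadambe, Ntranos, and Caire, a receiver obtains linear combinations of the messages only up to "don't care" entries, which lie above the signal levels of each weak transmitter. This paper asks how much rate is lost if these entries must be zero. As in that framework, one code must serve all channel matrices. Let $\kappa_L$ be the least factor by which the parallel computation rates of $L$ transmitters must then be divided, in the worst case over the powers and up to an additive constant. We prove that $\kappa_2=5/4$ and that $\kappa_L=\ln L+O(\ln\ln L)$. The lower bounds hold for arbitrary encoders and for messages in arbitrary subgroups of a finite abelian group. For the family of channels whose gains equal the desired integer coefficients, we also find the degrees-of-freedom region in two cases: two transmitters whose power exponents have an integer ratio, and the limit of many transmitters at each of finitely many integer exponents.

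## I. Introduction

Suppose that $L$ transmitters share a Gaussian channel whose gains they do not know, and that a receiver wants a linear combination of their messages. For equal powers, the compute-and-forward scheme of Nazer and Gastpar [2] delivers exactly this. The messages are vectors over a finite field, the shorter ones are padded with zeros, and the receiver obtains a linear combination of the padded vectors.

Nazer, Cadambe, Ntranos, and Caire [1] extended the scheme to unequal powers by weakening the receiver's goal. The message of a weak transmitter fills only the lower part of its vector. The entries above it are "don't care" entries, whose values are dictated by the lattice codeword, and they get added to the information symbols of the stronger transmitters. This is harmless once enough combinations have been collected to solve for the messages. However, a single decoded combination is no longer a linear function of the messages, which matters whenever that function is what the receiver wants. It is suggested in [1, Remark 4] that the entries might be set to zero by omitting the dithers, at the cost of a harder proof.

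We show that no coding scheme can remove these entries while keeping the rates of [1], and we determine the price. If one code must serve all channel matrices, the parallel computation rates of [1, Theorem 1] must in the worst case be divided by $5/4$ for two transmitters and by $(1+o(1))\ln L$ for $L$ transmitters. Any larger factor suffices, up to an additive constant. For comparison, time division gives the factor $L$, and the cut-set bound does not exclude the factor $1$.

The two cases call for different schemes. With two transmitters, the weak one sends its "don't care" entries and later sends a correction, which turns them into useful message symbols. With many transmitters at each power level, this device stops helping, and time-sharing among equal-power schemes becomes asymptotically optimal in degrees of freedom.

### A. Related Work

Lattice schemes for unequal powers go back to Nam, Chung, and Lee [3]. Their scheme and the later ones of Zhu and Gastpar [4], Tan and Yuan [5], Lim *et al.* [6], and Pastore *et al.* [7] recover combinations of codewords or of message representatives, which need not depend linearly on the messages. Exact combinations of messages appear in [2] and in the algebraic framework of Feng, Silva, and Kschischang [8]. Jeon, Wang, and Gastpar [9] layer lattice codes to compute over a channel with known unequal gains.

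To our knowledge, the only earlier upper bound for our problem is the genie-aided cut-set bound of [2], which also holds when "don't care" entries are allowed. Niesen and Whiting [10] bound the degrees of freedom of the lattice rate formula, rather than of all codes. The closest result in spirit is due to Zhu, Lim, and Gastpar [11]. They show that a code which is good for computing a sum of codewords cannot be used for multiple access over the corresponding adder channel. In our problem, the conflict is among receivers that all want a linear combination.

Several of our tools are borrowed. Comparing mutual informations across noise levels is familiar from Guo, Shamai, and Verdú [12] and from Hochman's multiscale entropy analysis [13]. Our sampling of transmitters resembles the base-packing argument of Călinescu, Chekuri, and Vondrák [14]. Separating integer streams by generic real multipliers comes from real interference alignment [15], [16]. We also use Gallager's codes [17] and the collision argument behind the leftover hash lemma [18].

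### B. Paper Organization

Section II gives an informal overview and a formal problem statement, and Section III states the main results. Section IV introduces the code construction. Sections V and VI prove achievability and the converses, respectively. Two lemmas are proved in the appendices.

## II. Problem Statement

### A. Notation

Logarithms have base 2, except for $\ln$. We write $(x)^+=\max(x,0)$ and $\log^+x=(\log x)^+$. For blocklength $n$ and a finite abelian group $V$, let $\nu(V)=\frac1n\log|V|$. Subgroups of a common group satisfy
$$\nu(V+W)+\nu(V\cap W)=\nu(V)+\nu(W).$$

### B. Channel Model

Transmitter $\ell$ sends $\mathbf x_\ell\in\mathbb R^n$ with $\mathbb E\|\mathbf x_\ell\|^2\le nP_\ell$, where $P_\ell>0$. The receiver has any number of antennas, knows the real matrix $\mathbf H$, and observes $\mathbf Y=\mathbf{HX}+\mathbf Z$. Here $\mathbf X$ has rows $\mathbf x_\ell^{\mathsf T}$ and $\mathbf Z$ has i.i.d. $\mathcal N(0,1)$ entries. With $\mathbf P=\mathrm{diag}(P_1,\dots,P_L)$, the effective noise variance for $\mathbf a\in\mathbb Z^L$ is
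$$\sigma^2(\mathbf H,\mathbf a)=\min_{\mathbf b}\ \|\mathbf b\|^2+\|(\mathbf b^{\mathsf T}\mathbf H-\mathbf a^{\mathsf T})\mathbf P^{1/2}\|^2. \tag{1}$$

Our benchmark is the parallel computation rate region $\mathcal R(\mathbf H,\mathbf A)$. It consists of the nonnegative tuples for which some integer matrix $\tilde{\mathbf A}$, whose real rowspan contains that of the integer matrix $\mathbf A$, satisfies
$$R_\ell\le\frac12\log^+\frac{P_\ell}{\sigma^2(\mathbf H,\tilde{\mathbf a}_m)}\quad\text{whenever }\tilde a_{m,\ell}\ne0. \tag{2}$$
Here $\tilde{\mathbf a}_m^{\mathsf T}$ is the $m$th row of $\tilde{\mathbf A}$. By [1, Theorem 1], this region is achievable with "don't care" entries.

The *matched channel* $\mathbf a\in\mathbb Z^L$ is the case $\mathbf H=\mathbf A=\mathbf a^{\mathsf T}$. Taking $\mathbf b=1$ in (1) gives $\sigma^2\le1$. Hence the tuple $R_\ell=\frac12\log^+P_\ell$ lies in the benchmark region of every matched channel.

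### C. High-Level Overview

Let $P_1=2^{2c}$ and $P_2=2^{4c}$, so that the benchmark rates on matched channels are $c$ and $2c$. An exact combination of the zero-padded messages reveals the upper half of the second message.

If the gains are $(1,1)$, transmitter 2 can place this half above the signal levels of transmitter 1. If the gains are $(2^c,1)$, transmitter 1 arrives on precisely those levels. Transmitter 2 does not know the gains, so no placement is always safe. Our converses turn this observation into a bound for arbitrary codes.

### D. Formal Problem Statement

**Definition 1 (Exact Codes).** An *exact code* consists of a finite abelian group $G$, subgroups $U_1,\dots,U_L$, and arbitrary encoders $U_\ell\to\mathbb R^n$ that meet the power constraints. The messages $w_\ell$ are independent and uniform on $U_\ell$, and the rates are $\nu(U_\ell)$. The code *decodes* $(\mathbf H,\mathbf A)$ with error $\epsilon$ if some decoder recovers all of the combinations $u_m=\sum_\ell a_{m,\ell}w_\ell$ from $\mathbf Y$ with probability at least $1-\epsilon$.

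The code is *zero-padded* if $G=\mathbb Z_p^k$ for a prime $p$ and each $U_\ell$ consists of the vectors supported on a block of consecutive coordinates. ◊

Zero-padded codes are the codes of [1] with all "don't care" entries equal to zero. The next definition follows [1, Definition 4].

**Definition 2 (Exact Achievability).** A set-valued function $\mathcal R'$ is *exactly achievable* if the following holds for every rate tuple $R$, every $\epsilon>0$, and all large $n$. There is an exact code with rates at least $R_\ell-\epsilon$ that decodes, with error $\epsilon$, every pair $(\mathbf H,\mathbf A)$ for which $R\in\mathcal R'(\mathbf H,\mathbf A)$. ◊

**Definition 3 (Loss Factor).** For $\kappa\ge1$ and $\Delta\ge0$, let
$$\mathcal R_{\kappa,\Delta}(\mathbf H,\mathbf A)=\Big\{\big((R_\ell/\kappa-\Delta)^+\big)_{\ell=1}^L: R\in\mathcal R(\mathbf H,\mathbf A)\Big\}.$$
The *loss factor* $\kappa_L$ is the infimum of those $\kappa$ for which there is a $\Delta$ such that $\mathcal R_{\kappa,\Delta}$ is exactly achievable for all powers $P_1,\dots,P_L$. ◊

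**Definition 4 (Matched-Channel Regions).** Let $\mathcal C$ be the set of tuples $R$ such that, for every $\epsilon>0$ and all large $n$, one exact code with rates at least $R_\ell-\epsilon$ decodes every matched channel with error $\epsilon$.

A transmitter has *exponent* $M$ if its power is $2^{2Mc}$, where $M$ and $c$ are positive integers. For fixed exponents, the *degrees-of-freedom region* $\mathcal D$ is the closure of the set of limits $\lim_{c\to\infty}R(c)/c$ with $R(c)\in\mathcal C$. ◊

The benchmark rates correspond to the degrees of freedom $d_\ell=M_\ell$. If $\mathcal R_{\kappa,\Delta}$ is exactly achievable, then
$$\big((M_\ell c/\kappa-\Delta)^+\big)_{\ell=1}^L\in\mathcal C. \tag{3}$$

## III. Main Results

Theorem 1 gives the worst-case loss. Theorems 2 and 3 describe the matched-channel regions from which its lower bounds follow. All converses hold for arbitrary exact codes, and all achievability statements use zero-padded codes.

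### A. The Loss Factor

**Theorem 1.** *We have $\kappa_2=5/4$. For every $L\ge2$ and $\alpha>0$,*
$$\kappa_L\le(1+\alpha)\ln(1+L/\alpha). \tag{4}$$
*As $L\to\infty$,*
$$\ln L-6\ln\ln L-O(1)\ \le\ \kappa_L\ \le\ \ln L+\ln\ln L+O(1).$$
□

**Remark 1.** The lower bounds also apply to any benchmark containing $\mathcal R$, such as the successive computation region of [1, Theorem 2]. They also survive the assumption in [1] that the singular values of $\mathbf H$ are bounded. Indeed, for given powers the converses use only finitely many channels, and the substitution $(\mathbf H,\mathbf P)\to(\mathbf H/t,t^2\mathbf P)$ changes neither (2) nor the coding problem. ◊

### B. Two Transmitters

**Theorem 2.** *Let $L=2$, with exponents $M_1\le M_2$. Then $\mathcal D$ contains all nonnegative pairs satisfying*
$$d_1\le M_1,\qquad d_2+\Big(1-\frac{M_1}{M_2}\Big)d_1\le M_2. \tag{5}$$
*If $M_2/M_1$ is an integer, then $\mathcal D$ equals this set. More precisely, for exponents $(1,M)$, every $R\in\mathcal C$ satisfies*
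$$R_1\le c+\tfrac12,\qquad R_2+\Big(1-\frac1M\Big)R_1\le Mc+\tfrac12\log6. \tag{6}$$
□

**Example 1.** Take exponents $(1,2)$ and $d_1=1$. Lowering the second power to match the first gives $d_2=1$. Decoding both messages also limits $d_2$ to $1$, because of the channel with gains $(1,1)$. The optimum for exact codes is $d_2=3/2$, while "don't care" entries permit $d_2=2$. ◊

### C. Many Transmitters per Power Level

Consider $J$ classes of $K$ transmitters each, where class $i$ has exponent $M_i$ and $M_1<\dots<M_J$. For $d\in\mathbb R_+^J$, put $d_i^*=\max_{j\le i}d_j$ and
$$\tau(d)=\sum_{i=1}^J\frac{d_i^*-d_{i-1}^*}{M_i}=\sum_{i=1}^Jd_i^*\Big(\frac1{M_i}-\frac1{M_{i+1}}\Big), \tag{7}$$
with the conventions $d_0^*=0$ and $1/M_{J+1}=0$. The function $\tau$ is monotone and positively homogeneous. It is the total time needed to deliver $d$ when, in phase $i$, classes $i,\dots,J$ all transmit at the power of class $i$. We write $\tau(M)$ for $\tau(M_1,\dots,M_J)$.

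**Theorem 3.** *If $\tau(d)\le1$, then the tuple that gives $d_i$ to every member of class $i$ lies in $\mathcal D$.*

*Conversely, let $g$ be a positive integer with $gM_J\le K$, let $0<\eta<1$, and let $\beta=\frac12\log(1+JK)$. For every $R\in\mathcal C$, the vector $\bar R$ of average rates within the classes satisfies*
$$\tau(\bar R)\le(c+\beta)\Big(\frac1{1-e^{-g\eta}}+\eta\,\tau(M)\Big). \tag{8}$$
□

For fixed exponents, the choices $g=\lfloor K/M_J\rfloor$ and $\eta=(\ln g)/g$ make the last factor $1+O((\ln K)/K)$. Thus, as $K\to\infty$, the region of per-class degrees of freedom converges to the time-sharing region $\{\tau(d)\le1\}$.

**Example 2.** In this limit, the largest fraction of the benchmark that all transmitters can keep at once is $1/\tau(M)$. This equals $2/3$ for exponents $(1,2)$, and it approaches $1/J$ for $J$ widely separated exponents. ◊

## IV. Lattice Codes and Superposition

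We say that a sequence of codes *serves* a tuple $\hat R$ if its error probability tends to zero, uniformly over all $(\mathbf H,\mathbf A)$ with $\hat R\in\mathcal R(\mathbf H,\mathbf A)$. Our codes are built from two lemmas. The first provides an integer lattice that corrects symbol errors, together with a linear labeling.

**Lemma 1.** *For each $\delta\in(0,1/2)$ there are constants $\xi\in(0,1)$ and $\Delta_0>0$ such that, for all large $n$, some subgroup $\Lambda\subseteq\mathbb Z^n$ has the following properties.*

*(a) Every nonzero vector of $\Lambda$ has more than $\xi n$ nonzero entries.*

*(b) Let $1\le r'\le r$ and let $p>2^r$ be prime. Define*
$$\Lambda(r)=\{\boldsymbol\lambda\in\Lambda:\|\boldsymbol\lambda\|_\infty\le2^r\},\qquad k(r)=\Big\lfloor\frac{n((1-\delta)r-\Delta_0)^+}{\log p}\Big\rfloor.$$
*Some homomorphism $\varphi:\mathbb Z^n\to\mathbb Z_p^{k(r)}$ maps $\Lambda(r)$ onto $\mathbb Z_p^{k(r)}$, and its first $k(r')$ components map $\Lambda(r')$ onto $\mathbb Z_p^{k(r')}$.* □

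See Appendix A for a proof.

The second lemma superimposes *streams* $i=1,\dots,N$. Stream $i$ has a nonempty set $\mathcal L_i$ of transmitters. Each $\ell\in\mathcal L_i$ contributes a point $\boldsymbol\lambda_{i,\ell}\in\Lambda(r_{i,\ell})$, and we call $r_{i,\ell}\ge1$ its *size*. The *load* beneath stream $i$ is
$$h_i=\sum_{j<i}\sum_{\ell\in\mathcal L_j}(r_{j,\ell}+4).$$

**Lemma 2.** *There is a constant $\Delta_1>0$, depending only on $\xi$ and $L$, with the following property. Suppose that*
$$h_i+r_{i,\ell}+\Delta_1\le\hat R_\ell\quad\text{for all }i\text{ and all }\ell\in\mathcal L_i. \tag{9}$$
*Then each transmitter can map its points to an input with $\|\mathbf x_\ell\|_\infty^2\le P_\ell$ so that, whenever $\hat R\in\mathcal R(\mathbf H,\mathbf A)$, the receiver can recover*
$$\sum_{\ell\in\mathcal L_i}a_{m,\ell}\,e_\ell\,\boldsymbol\lambda_{i,\ell}\quad\text{for all }m\text{ and }i.$$
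*The positive integers $e_\ell$ are powers of two that depend only on $\mathbf P$ and $\hat R$. The error probability tends to zero as $n\to\infty$, uniformly over $(\mathbf H,\mathbf A)$ and the transmitted points.* □

See Appendix B for a proof.

We always use a single odd prime $p>2^{\max_\ell\hat R_\ell}$. Transmitter $\ell$ encodes $e_\ell^{-1}w_\ell$ in place of $w_\ell$, which cancels the factor $e_\ell$ once the labelings are applied. We therefore omit these factors below.

We will split the block into phases and apply both lemmas to each phase. If all members of a stream have size $r$, then each can choose a point whose label equals any $k(r)$ desired symbols. Applying $\varphi$ to the recovered lattice combination gives the exact linear combination of those symbols.

## V. Achievability: Proofs of the Direct Parts

To prove $\kappa_L\le\kappa$, it suffices to construct, for all $\mathbf P$ and $\hat R$, codes that serve $\hat R$ with rates at least $\hat R_\ell/\kappa-\Delta$, where $\Delta$ is independent of $\mathbf P$ and $\hat R$. To see this, take a target $R$ and set $\hat R_\ell=\kappa(R_\ell+\Delta)$ if $R_\ell>0$ and $\hat R_\ell=0$ otherwise. Since $\mathcal R$ is closed under decreasing coordinates, $R\in\mathcal R_{\kappa,\Delta}(\mathbf H,\mathbf A)$ implies $\hat R\in\mathcal R(\mathbf H,\mathbf A)$.

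For statements about $\mathcal D$, we take $\hat R_\ell=M_\ell c$, let $c\to\infty$, and then let $\delta\to0$. Rounding terms that vanish as $n\to\infty$ are suppressed.

### A. Two Transmitters

Assume that $\hat R_1\le\hat R_2$ and put $r_\ell=\hat R_\ell-\Delta_1-5$. A transmitter with $r_\ell<1$ can stay silent at a constant cost, which leaves at most one transmitter and one stream. So suppose that $r_1\ge1$ and let $\alpha=r_1/r_2$.

- **Phase 1** takes a fraction $\alpha$ of the block. It has one stream, shared by both transmitters, with sizes $r_1$ and $r_2$. Let $k_1\le k_2$ be the corresponding label lengths, and let $\varphi$ be the labeling from Lemma 1.
- **Phase 2** takes the remaining time. Its first stream belongs to transmitter 1 and has size $r_1$. Its second belongs to transmitter 2 and has size $r_2-r_1+1$. Let $k_3$ and $k_4$ be the label lengths.

Both phases satisfy (9). Put $k=\min(k_2,k_1+k_3)$ and keep only the first $k$ components of $\varphi$. The messages are $(w_1,0)$ and $(w_2',w_2'')$ in $\mathbb Z_p^k\times\mathbb Z_p^{k_4}$.

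In phase 1, transmitter 2 sends a point with label $w_2'$. Transmitter 1 sends a point $\boldsymbol\lambda_1\in\Lambda(r_1)$ whose label agrees with $w_1$ in the first $k_1$ coordinates. The other coordinates of this label are its "don't care" entries.

In phase 2, transmitter 1 sends the correction $w_1-\varphi(\boldsymbol\lambda_1)$, which is supported on the last $k-k_1\le k_3$ coordinates. Transmitter 2 sends $w_2''$. For each desired row $(a_1,a_2)$, the receiver obtains
$$a_1\varphi(\boldsymbol\lambda_1)+a_2w_2',\qquad a_1\big(w_1-\varphi(\boldsymbol\lambda_1)\big),\qquad a_2w_2''.$$
Adding the first two gives $a_1w_1+a_2w_2'$, so the whole combination is exact.

Since $\alpha r_2=r_1$, we have $\frac kn\log p\ge(1-\delta)r_1-\Delta_0$. Up to an additive $2\Delta_0$, the rates are therefore at least $1-\delta$ times
$$\big(r_1,\ r_1+(1-\alpha)(r_2-r_1)\big)=\big(r_1,\ r_2-(1-\alpha)r_1\big). \tag{10}$$
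Time-sharing with transmitter 2 alone, at size $r_2$, gives the region (5).

The second coordinate of (10) equals $r_2(1-\alpha(1-\alpha))$, which is at least $\frac34r_2$. Using (10) for $4/5$ of the time and transmitter 2 alone for the rest therefore gives at least $(\frac45r_1,\frac45r_2)$. Letting $\delta\to0$ proves $\kappa_2\le5/4$. ∎

### B. Any Number of Transmitters

Fix $\alpha>0$ and a positive integer $Q$. Split the block into $Q$ equal phases, and put
$$\rho=(1+L/\alpha)^{1/Q},\qquad B=(5+\Delta_0)/\delta.$$
For each integer $j$ with $\rho^j\ge B$, create a stream of common size $\rho^j-4$ in phase $j\bmod Q$. Transmitter $\ell$ joins this stream if
$$(1+\alpha)\rho^j+\Delta_1\le\hat R_\ell.$$
Discard the empty streams and order the rest by $j$. The load beneath stream $j$ within its phase is at most
$$L\sum_{i\ge1}\rho^{j-iQ}=\frac{L\rho^j}{\rho^Q-1}=\alpha\rho^j,$$
so (9) holds. List the message symbols in order of increasing $j$. Each transmitter then occupies an initial segment, so the code is zero-padded.

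By the choice of $B$, stream $j$ carries rate at least $(1-2\delta)\rho^j/Q$. Summing the geometric series shows that transmitter $\ell$ obtains at least
$$\frac{1-2\delta}{Q(\rho-1)}\Big(\frac{\hat R_\ell-\Delta_1}{1+\alpha}-\rho B\Big).$$
This expression is negative if the transmitter joins no stream, so the bound holds in that case too. Hence
$$\kappa_L\le\frac{(1+\alpha)Q(\rho-1)}{1-2\delta}.$$
Letting $\delta\to0$ and $Q\to\infty$ gives (4). The choice $\alpha=1/\ln L$ gives the asymptotic upper bound in Theorem 1.

For the direct part of Theorem 3, give phase $i$ the fraction $(d_i^*-d_{i-1}^*)/M_i$ of the block. In this phase, classes $i,\dots,J$ share one stream of size $M_ic-\Delta_1$. Class $i$ then obtains $d_i^*\ge d_i$ degrees of freedom, and the total time is $\tau(d)\le1$. ∎

## VI. Converses: Proofs of Theorems 1–3

### A. Information Profiles

Consider a sequence of exact codes whose error probabilities on the matched channels tend to zero. The powers are fixed, and $o(1)$ refers to this sequence. The bounds (6) and (8) are monotone in the rates, so we may take $R_\ell=\nu(U_\ell)$.

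Given subgroups $U_\ell'\subseteq U_\ell$, let $T=(w_\ell+U_\ell')_{\ell=1}^L$ record the cosets of the messages. Conditionally on $T$, the messages are independent and uniform on these cosets. For $\mathbf a\in\mathbb R^L$ and an independent standard Gaussian vector $\mathbf z$, define
$$\mathbf y_s=\sum_\ell a_\ell\mathbf x_\ell+2^{sc}\mathbf z,\qquad f_{\mathbf a}(s)=\frac1nI(\mathbf X;\mathbf y_s\mid T),\qquad f_{\mathbf a}(\infty)=0.$$

**Lemma 3.** *The profiles have the following properties.*

*(a) $f_{2^c\mathbf a}(s+1)=f_{\mathbf a}(s)$.*

*(b) $0\le f_{\mathbf a}(s)\le\frac12\log\big(1+2^{-2sc}\sum_\ell a_\ell^2P_\ell\big)$.*

*(c) If $\mathbf a'$ is obtained by setting some entries of $\mathbf a$ to zero, then for $s\le t\le\infty$,*
$$f_{\mathbf a}(s)-f_{\mathbf a}(t)\ge f_{\mathbf a'}(s)-f_{\mathbf a'}(t).$$

*Proof.* Part (a) is a rescaling of the output.

For (b), conditional independence gives
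$$\mathbb E\|\mathbf y_s-\mathbb E[\mathbf y_s\mid T]\|^2\le n\Big(2^{2sc}+\sum_\ell a_\ell^2P_\ell\Big).$$
The claim follows from the Gaussian maximum-entropy bound.

For (c), realize $\mathbf y_t$ by adding independent noise to $\mathbf y_s$, and take $\mathbf y_\infty$ to be constant. Let $\mathbf X''$ consist of the codewords whose coefficients were set to zero. Then
$$n\big(f_{\mathbf a}(s)-f_{\mathbf a}(t)\big)=I(\mathbf X;\mathbf y_s\mid\mathbf y_t,T)\ge I(\mathbf X;\mathbf y_s\mid\mathbf y_t,\mathbf X'',T).$$
Subtract the contribution of $\mathbf X''$ from both outputs. Given $T$, the other codewords are independent of $\mathbf X''$. The right side therefore equals $n(f_{\mathbf a'}(s)-f_{\mathbf a'}(t))$. ∎

The next lemma uses the exactness of the decoded combination.

**Lemma 4.** *Let $\mathbf a\in\mathbb Z^L$ equal $1$ on a set $S$, and let $\mathbf a'$ be obtained by setting these entries to zero. Let $V$ be a subgroup that contains $U_\ell'$ whenever $a_\ell'\ne0$. If the code decodes the matched channel $\mathbf a$ with error $\epsilon$, then*
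$$f_{\mathbf a}(0)\ge f_{\mathbf a'}(0)+(1-\epsilon)\Big[\nu\Big(V+\sum_{\ell\in S}U_\ell'\Big)-\nu(V)\Big]-\frac1n.$$

*Proof.* Let $u=\sum_\ell a_\ell w_\ell$ and $w_S=(w_\ell)_{\ell\in S}$. Given $T$, the class $u+V$ is a function of $w_S$, and it is uniform on a coset of $W=(V+\sum_{\ell\in S}U_\ell')/V$. Fano's inequality gives
$$I(w_S;\mathbf y_0\mid T)\ge(1-\epsilon)\log|W|-1.$$
By the chain rule and conditional independence, $nf_{\mathbf a}(0)=I(w_S;\mathbf y_0\mid T)+nf_{\mathbf a'}(0)$. ∎

Take $U_\ell'=U_\ell$, $V=\{0\}$, and $\mathbf a'=\mathbf 0$. Together with Lemma 3(b), this yields
$$\nu\Big(\sum_{\ell\in S}U_\ell\Big)\le\frac12\log\Big(1+\sum_{\ell\in S}P_\ell\Big)+o(1). \tag{11}$$
In particular, all subgroups used below have bounded $\nu$, so the Fano terms are uniformly $o(1)$.

### B. Two Transmitters: Converse for Theorem 2

Let the exponents be $(1,M)$. The first bound in (6) follows from (11).

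Take $U_1'=U_1$ and $U_2'=U_1\cap U_2$, and put $v=\nu(U_2')\le R_1$. Then $H(T)=n(R_2-v)$. Consider the matched channels
$$\mathbf a_j=(2^{jc},1),\qquad j=0,\dots,M-1.$$
On each of them, the decoded combination determines $w_2+U_1$, and hence $T$. The unconditional mutual information is at most $n(Mc+\frac12\log3)$. Fano's inequality and the chain rule therefore give
$$R_2-v+f_{\mathbf a_j}(0)\le Mc+\tfrac12\log3+o(1). \tag{12}$$

Write $f_1=f_{(1,0)}$ and $f_2=f_{(0,1)}$. Split the range of $s$ into $[0,j]$, $[j,j+1]$, and $[j+1,\infty]$. Apply Lemma 3(c), keeping transmitter 1 on the middle interval and transmitter 2 on the other two. With Lemma 3(a), this gives
$$f_{\mathbf a_j}(0)\ge\big[f_2(0)-f_2(j)\big]+\big[f_1(0)-f_1(1)\big]+f_2(j+1).$$
When we average over $j$, the terms $f_2(j+1)-f_2(j)$ telescope. Moreover, $f_2(M)\ge0$ and $f_1(1)\le\frac12$. Lemma 4 gives $f_1(0)\ge R_1-o(1)$ and $f_2(0)\ge v-o(1)$. Thus
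$$\frac1M\sum_{j=0}^{M-1}f_{\mathbf a_j}(0)\ge R_1-\frac12+\Big(1-\frac1M\Big)v-o(1).$$
Combining this with (12), we obtain
$$R_1+R_2-\frac vM\le Mc+\tfrac12\log6+o(1).$$
Since $v\le R_1$, this proves (6). Replacing $c$ by $M_1c$ gives the converse to (5) whenever $M_2/M_1$ is an integer. ∎

### C. Many Transmitters: Converse for Theorem 3

The subgroups $U_\ell$ need not be nested. We first extract a chain of subgroups that small random sets of transmitters nearly generate. We then spread such sets over the signal levels.

**Step 1: A chain of subgroups.** Let $\mathcal K_i$ denote class $i$, and let $W_i$ be the sum of the $U_\ell$ over classes $1,\dots,i$. Start with $V_0=\{0\}$. Among the subgroups $V$ with $V_{i-1}\subseteq V\subseteq W_i$, choose $V_i$ to maximize
$$\psi_i(V)=\frac1K\sum_{\ell\in\mathcal K_i}\nu(U_\ell\cap V)-\eta\,\nu(V).$$
Put $v_i=\nu(V_i)$, and put $U_\ell'=U_\ell\cap V_i$ for $\ell\in\mathcal K_i$. These subgroups define $T$. By (11),
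$$v_i\ge\psi_i(V_i)\ge\psi_i(W_i)\ge\bar R_i-\eta M_i(c+\beta)-o(1). \tag{13}$$

For $V_{i-1}\subseteq V\subseteq V_i$ and $\ell\in\mathcal K_i$, we have $\nu(V+U_\ell')-\nu(V)=\nu(U_\ell')-\nu(U_\ell\cap V)$. The inequality $\psi_i(V_i)\ge\psi_i(V)$ therefore reads
$$\frac1K\sum_{\ell\in\mathcal K_i}\big[\nu(V+U_\ell')-\nu(V)\big]\ge\eta\big(v_i-\nu(V)\big). \tag{14}$$

Starting from $V=V_{i-1}$, draw $g$ members of $\mathcal K_i$ without replacement and add their subgroups $U_\ell'$ to $V$ one at a time. Members already drawn contribute zero to (14), so the average over the remaining members is at least as large. Each draw thus multiplies the expectation of $v_i-\nu(V)$ by at most $1-\eta$. With $\gamma=1-e^{-g\eta}$, a uniformly random $g$-subset $S\subseteq\mathcal K_i$ satisfies
$$\mathbb E\,\nu\Big(V_{i-1}+\sum_{\ell\in S}U_\ell'\Big)-v_{i-1}\ge\gamma(v_i-v_{i-1}). \tag{15}$$

**Step 2: A family of channels.** Permute each class uniformly at random, independently across classes. Let $S_{i,0},\dots,S_{i,M_J-1}$ be the first $M_J$ blocks of $g$ transmitters in class $i$.

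For $1\le m\le M_J$, let $\mathbf a_m$ assign the gain $2^{jc}$ to the members of $S_{i,j}$ whenever $j+M_i\le m$, and the gain zero to everyone else. Let $\mathbf a_m'$ be the same vector with the class of exponent $m$ removed, if there is such a class. Define
$$F_m(s)=\mathbb Ef_{\mathbf a_m}(s),\qquad F_m'(s)=\mathbb Ef_{\mathbf a_m'}(s),$$
where the expectations are over the permutations. Every received power under $\mathbf a_m$ is at most $2^{2mc}$, so Lemma 3(b) gives
$$F_m(m)\le\beta,\qquad F_m(0)\le mc+\beta. \tag{16}$$

Put $D_m=v_i-v_{i-1}$ if $m=M_i$, and $D_m=0$ if $m$ is not an exponent. When $m=M_i$, the removed set is $S_{i,0}$, whose gains are $1$. All other active transmitters belong to lower classes, so their subgroups $U_\ell'$ lie in $V_{i-1}$. Lemma 4 and (15) give
$$F_m(0)\ge F_m'(0)+\gamma D_m-o(1). \tag{17}$$
This is trivially true when $m$ is not an exponent.

**Step 3: Adding one signal level.** We can set entries of $\mathbf a_{m+1}'$ to zero in two useful ways. Removing the blocks with $j+M_i=m+1$ leaves $\mathbf a_m$. Removing the blocks with $j=0$ leaves a vector with the same distribution as $2^c\mathbf a_m$, because the blocks within each class are exchangeable.

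For $t=0,\dots,m-1$, apply Lemma 3(c) with the first vector on $[0,t+1]$ and with the second on $[t+1,\infty]$. Using Lemma 3(a), we get
$$F_{m+1}'(0)\ge F_m(0)-F_m(t+1)+F_m(t).$$
Averaging over $t$ and using (16) yields
$$F_{m+1}'(0)\ge F_m(0)+\frac{F_m(0)-\beta}{m}. \tag{18}$$

Let $E_m=(F_m(0)-\beta)/m$. By (17) and (18),
$$E_{m+1}\ge E_m+\frac{\gamma D_{m+1}}{m+1}-o(1).$$
Also, $E_1\ge\gamma D_1-\beta-o(1)$ by (17), and $E_{M_J}\le c$ by (16). Summing over $m$ gives
$$\gamma\,\tau(v_1,\dots,v_J)=\gamma\sum_{i=1}^J\frac{v_i-v_{i-1}}{M_i}\le c+\beta+o(1).$$

Both $v_i$ and $M_i$ are nondecreasing in $i$, so (13) implies $\bar R_i^*\le v_i+\eta M_i(c+\beta)+o(1)$. Substituting this into the second expression in (7) proves (8). ∎

### D. Lower Bounds in Theorem 1

Suppose that $\mathcal R_{\kappa,\Delta}$ is exactly achievable for all powers.

For $L=2$, substitute (3) into (6) with $M=2$, divide by $c$, and let $c\to\infty$. This gives $5/(2\kappa)\le2$, so $\kappa\ge5/4$.

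For large $L$, let $k$ be the largest integer with $k^62^k\le L$. Use the $J=k^2$ exponents
$$m2^j,\qquad k\le m<2k,\quad0\le j<k.$$
All of them are less than $k2^k$. Except for the largest, the successor of $m2^j$ is $(m+1)2^j$, so $m2^j$ contributes $1/(m+1)$ to the second expression for $\tau(M)$ in (7). The largest contributes $1$. Since
$$\sum_{m=k}^{2k-1}\frac1{m+1}\ge\ln\frac{2k+1}{k+1}\ge\ln2-\frac1{2k},$$
we obtain
$$\tau(M)\ge k\Big(\ln2-\frac1{2k}\Big)+1-\frac1{2k}\ge k\ln2.$$

Take $g=k^3$, $\eta=k^{-2}$, and $K=k^42^k$. Then $gM_J\le K$ and $JK\le L$. Any remaining transmitters are given gain zero. Substitute (3) into (8), divide by $c\,\tau(M)$, and let $c\to\infty$. The result is
$$\frac1\kappa\le\frac1{(1-e^{-k})\,k\ln2}+\frac1{k^2},$$
so $\kappa\ge k\ln2-O(1)$. Finally, $(k+1)^62^{k+1}>L$ and $k\le\log L$ imply $k\ln2\ge\ln L-6\ln\ln L-O(1)$. ∎

## VII. Conclusions

The "don't care" entries of [1] are essential to its rates. When one code must serve all channel matrices, removing them costs a worst-case factor of $5/4$ for two transmitters and $(1+o(1))\ln L$ for $L$ transmitters, relative to the parallel computation rates. No choice of encoders or of finite abelian message group avoids this loss.

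Three questions remain open. We have not shown that (5) is tight when $M_2/M_1$ is not an integer. We have not determined $\kappa_L$ exactly for any $L\ge3$. Finally, for the larger successive computation region of [1], we have proved only the lower bounds on the loss.

## Appendix A: Proof of Lemma 1

We use the following consequence of Gallager's minimum-distance theorem for regular low-density codes [17, Ch. 2]. For each $\delta>0$ there are $\omega$ and $\xi>0$ such that, for all large $n$, some $0/1$ matrix $\mathbf B$ has $n$ columns, at most $\delta n$ rows, and at most $\omega$ ones per row, and its kernel over $\mathbb Z_2$ has minimum distance greater than $\xi n$.

Let $\Lambda=\{\boldsymbol\lambda\in\mathbb Z^n:\mathbf B\boldsymbol\lambda=\mathbf 0\}$. Dividing a nonzero element by the greatest common divisor of its entries and reducing modulo 2 gives a nonzero binary codeword. This proves (a).

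For (b), put $\Delta_0=1+\delta\log\omega$ and $k=k(r)$. Surjectivity is trivial if $k=0$, so assume that $k>0$. Let $D=\lfloor2^r\rfloor+1$. On $\{0,\dots,D-1\}^n$, the map $\mathbf B$ takes at most $(\omega D)^{\delta n}$ values. Some fiber $E$ therefore satisfies
$$|E|\ge D^{(1-\delta)n}\omega^{-\delta n}\ge2^np^k.$$
We have $E-E\subseteq\Lambda(r)$, and the elements of $E$ are distinct modulo $p$.

Let $\varphi$ be multiplication by a uniformly random $k\times n$ matrix over $\mathbb Z_p$. Given $\varphi$, let $\pi$ be the probability that two independent uniform elements of $E$ have the same label. Then $\pi\ge p^{-k}$ always, and $\mathbb E\pi\le p^{-k}+1/|E|$. Markov's inequality, applied to $\pi-p^{-k}$, shows that $\pi<2p^{-k}$ with probability at least $1-2^{-n}$.

In that event, $|\varphi(E)|\ge1/\pi>p^k/2$. The set $\varphi(E)$ then meets each of its translates, so $\varphi(E-E)=\mathbb Z_p^k$. The same argument applies to $r'$ and the first $k(r')$ rows. For $n\ge2$, both conclusions hold simultaneously with positive probability. ∎

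## Appendix B: Proof of Lemma 2

**Encoding.** Choose $\zeta>\sqrt L$ such that a standard Gaussian exceeds $\zeta-\sqrt L$ in absolute value with probability at most $\xi/8$. Put
$$q=320\zeta/\xi,\qquad q_i=q\,2^{h_i},\qquad\Delta_1=\log(8q).$$
Let $\sigma_\ell=\sqrt{P_\ell}\,2^{-\hat R_\ell}$, and let $s_\ell$ be the number of the form $2^j$, $j\in\mathbb Z$, that lies in $[\sigma_\ell,2\sigma_\ell)$. Set $e_\ell=s_\ell/\min_{\ell'}s_{\ell'}$.

Fix an integer $\Theta\ge8\cdot2^{h_{N+1}}/\xi$. As the time $t$ advances, let $(\theta_1(t),\dots,\theta_N(t))$ cycle through the grid $\{1+1/\Theta,1+2/\Theta,\dots,2\}^N$. Transmitter $\ell$ sends
$$x_\ell(t)=s_\ell\sum_{i:\,\ell\in\mathcal L_i}\theta_i(t)\,q_i\,\lambda_{i,\ell}(t).$$
The exponents $h_i+r_{i,\ell}$ increase by at least $4$ from one of its streams to the next. By (9),
$$|x_\ell(t)|\le2\sigma_\ell\cdot4q\,2^{\hat R_\ell-\Delta_1}=\sqrt{P_\ell}.$$

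**Equalization.** Let $\tilde{\mathbf A}$ satisfy (2) for $\hat R$. It suffices to recover the stated combinations for each row $\mathbf a$ of $\tilde{\mathbf A}$, since those for $\mathbf A$ follow by real linear operations.

Call a transmitter *active* if it belongs to some stream. If $a_\ell=0$ for all active $\ell$, there is nothing to recover. Otherwise, let $s$ be the least $s_\ell$ over active $\ell$ with $a_\ell\ne0$. These transmitters have $\hat R_\ell>0$, so (2) gives $\sigma(\mathbf H,\mathbf a)\le s$. For active $\ell$, the numbers $\bar a_\ell=a_\ell s_\ell/s$ are integers.

With the minimizer $\mathbf b$ of (1), the $t$th entry of $\mathbf b^{\mathsf T}\mathbf Y/s$ equals
$$\sum_i\theta_i(t)\,q_i\,\mu_i(t)+\tilde z(t),\qquad\text{where }\ \boldsymbol\mu_i=\sum_{\ell\in\mathcal L_i}\bar a_\ell\boldsymbol\lambda_{i,\ell}\in\Lambda.$$
By the peak constraint and the Cauchy–Schwarz inequality, $\tilde z(t)$ is a term of magnitude at most $\sqrt L$ plus i.i.d. Gaussian noise of variance at most $1$. By the law of large numbers, with probability tending to one there are at most $\xi n/6$ times with $|\tilde z(t)|>\zeta$. This holds uniformly over $\mathbf H$, $\mathbf a$, and the transmitted points.

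**Separating the streams.** Let $\mathcal E_i\subset\mathbb Z$ be the set of differences between possible values of $\mu_i(t)$. Whatever the coefficients are,
$$|\mathcal E_i|\le\prod_{\ell\in\mathcal L_i}2^{r_{i,\ell}+3},\qquad\text{and so}\qquad\prod_{j<i}|\mathcal E_j|\le2^{h_i-(i-1)}.$$
Call a grid point *bad* if $|\sum_j\theta_jq_jm_j|\le2\zeta$ for some nonzero $(m_1,\dots,m_N)\in\prod_j\mathcal E_j$.

Consider the tuples whose last nonzero entry is $m_i$. Fix $\theta_j$ and $m_j$ for $j<i$, and let $y=\sum_{j<i}\theta_jq_jm_j$. Since $q_i\ge4\zeta$ and $\theta_i\in[1,2]$, the inequality $|\theta_iq_im_i+y|\le2\zeta$ forces $m_i$ and $y$ to have opposite signs, and
$$\tfrac12q_i|m_i|\le|y|\le\tfrac52q_i|m_i|.$$
At most $2|y|/q_i$ values of $m_i$ qualify. Each confines $\theta_i$ to an interval of length $4\zeta/(q_i|m_i|)\le10\zeta/|y|$. The total length is thus at most $20\zeta/q_i$.

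An interval of length $x$ contains at most a fraction $x+1/\Theta$ of the grid values. The fraction of bad grid points is therefore at most
$$\sum_{i=1}^N2^{h_i-(i-1)}\frac{20\zeta}{q_i}+\frac{2^{h_{N+1}}}{\Theta}\le\frac{40\zeta}{q}+\frac\xi8=\frac\xi4.$$

**Decoding.** If the grid point at time $t$ is not bad and $|\tilde z(t)|\le\zeta$, then the true tuple $(\mu_1(t),\dots,\mu_N(t))$ is the only possible one whose noiseless output lies within $\zeta$ of the observation. With probability tending to one, the number of other times is at most
$$\xi n/4+\Theta^N+\xi n/6,$$
which is less than $\xi n/2$ for large $n$. By Lemma 1(a), each $\boldsymbol\mu_i$ is then the unique element of $\Lambda$ that differs from its symbolwise estimate in fewer than $\xi n/2$ positions. Multiplying by $s/\min_\ell s_\ell$ gives the required combination. A union bound over at most $L$ linearly independent rows of $\tilde{\mathbf A}$ completes the proof. ∎
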